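# On the Necessity of Stability Conditions for Best-of-Both-Worlds Guarantees in Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best-of-Both-Worlds (BOBW) analyses of Follow-the-Regularized-Leader (FTRL) and Follow-the-Perturbed-Leader (FTPL) bound the regret by a stability term and a penalty term. Lee, Honda, Ito and Oh (2025) found that the stability term is too large for symmetric Fréchet-type perturbations with three or more arms. They left open whether the policy or only the analysis is at fault. We prove a general converse to the standard analysis. For every smooth FTRL or FTPL policy with learning rate proportional to $1/\sqrt t$, an adversary that remembers only the last played arm can hold the policy at any chosen state and collect the full sum of the two terms, including the leading constant. As a result, the usual sufficient conditions for BOBW in the self-bounding regime are also necessary, up to logarithmic factors. We then determine the exact effect of the left tail on FTPL. With right tail index $2$, left tail index $\beta\ge2$ and $K\geq3$ arms, the $O(\log T/\Delta)$ guarantee in this regime holds if and only if $\beta\ge3$. For $\beta<3$, the factor $\log T$ must be replaced by $\Theta(T^{(3-\beta)/2})$. In particular, symmetric Pareto perturbations suffer $\Theta(\sqrt T)$ regret under a constant-gap constraint, whereas their regret is logarithmic for two arms.

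## 1 Introduction

In the $K$-armed bandit problem, a learner repeatedly selects an arm and sees the loss of that arm alone. A BOBW policy has $O(\sqrt T)$ regret against every adversary and logarithmic regret in benign environments. Following Zimmert and Seldin (2021), benign environments are commonly described by a *self-bounding constraint*, which covers stochastic and corrupted stochastic losses. The regret inequality behind this guarantee is also the input to black-box reductions (Dann et al., 2023).

FTRL and FTPL both play from a distribution $\phi(\lambda)$, where $\lambda$ is the scaled vector of estimated cumulative losses. Their analyses bound two quantities at every $\lambda$: a penalty term, and a stability term governed by the ratios $-\phi_j'/\phi_j$ (Abernethy et al., 2015). For FTPL this program was carried out for nonnegative Fréchet-type perturbations (Honda et al., 2023; Lee et al., 2024). It has since been extended to adaptive learning rates in the self-bounding regime (Lee et al., 2026) and to matroids (Chen and Honda, 2026).

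Lee et al. (2025) studied perturbations supported on the whole line. With right tail index $2$, they proved adversarial and stochastic guarantees when the left tail index is at least $4$. For symmetric Pareto perturbations they showed that the required bound on $-\phi_j'/\phi_j$ holds for $K=2$ and fails for $K\ge3$.

The failure of a sufficient condition can be misleading. Abernethy et al. (2015) conjectured linear regret for Gaussian perturbations because their ratio is unbounded, and Li and Tewari (2018) disproved this. Converses are known under full information. Gofer and Mansour (2016) derive lower bounds from the curvature of the potential. Gravin et al. (2017) attack multiplicative weights by cycling around a state and then moving away in a straight line, and we borrow this two-phase plan. With bandit feedback, however, the state is random. Under geometric resampling it cannot even be computed from the played arms.

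**Contribution.** We first show that the standard analysis loses nothing.

**Proposition 1.1 (converse, informal).** *For every smooth FTRL or FTPL policy and every state $\lambda$, an adversary that sees only the previous arm can keep the policy near $\lambda$ and force regret $(\mathrm{stability}(\lambda)+\mathrm{penalty}(\lambda)-o(1))\sqrt T$. Hence the self-bounding regret inequality holds if and only if both terms are $O\big(\sqrt{1-\phi_i(\lambda)}\big)$ for every comparator $i$.*

The regularizer need not be separable or symmetric. We then make the converse quantitative for FTPL and prove matching upper bounds.

**Proposition 1.2 (left tail, informal).** *Let the right and left tail indices be $2$ and $\beta\ge2$. Under a self-bounding constraint with gap $\Delta$, the best guarantee of the form $\Gamma(T)/\Delta$ has*
$$
\Gamma(T)=\begin{cases}\Theta(\log T), & K=2\ \text{ or }\ \beta\ge3,\\ \Theta(T^{(3-\beta)/2}), & K\ge3\ \text{ and }\ \beta<3.\end{cases}
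$$

In this regime, therefore, asymmetry is essential, and the threshold is $3$. All our new lower bounds use adaptive adversaries. They make no claim about i.i.d. losses.

## 2 Preliminaries

In round $t$ the environment fixes $\ell_t\in[0,1]^K$, and the learner draws $I_t$ and observes $\ell_{t,I_t}$. An *adaptive* adversary may use everything that happened in earlier rounds. A *memory-one* adversary chooses $\ell_t$ as a deterministic function of $(T,t,I_{t-1})$. We write $\mathbb E_t$ for the expectation given the earlier rounds and $\ell_t$. Let
$$
\mathrm{Reg}_T(i)=\mathbb E\sum_{t\le T}(\ell_{t,I_t}-\ell_{t,i}),\qquad \mathrm{Reg}_T=\max_i\mathrm{Reg}_T(i),\qquad N_j=\sum_{t\le T}\Pr[I_t=j].
$$
An arm attaining the maximum is *optimal*. An environment satisfies the *self-bounding constraint* with gaps $\Delta_j\in(0,1]$ and level $C\ge0$ if, for an optimal arm $i^*$,
$$
\mathrm{Reg}_T\ \ge\ \sum_{j\ne i^*}\Delta_jN_j-C. \tag{1}
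$$
Put $\Delta=\min_{j\neq i^*}\Delta_j$ and $N=\sum_{j\ne i^*}N_j$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend on the policy and, unless stated otherwise, on $K$.

### 2.1 FTRL and FTPL policies

**Definition 2.1.** A *regular potential* is a concave $C^2$ function $\Psi:\mathbb R^K\to\mathbb R$ with two properties:

- $\phi=\nabla\Psi$ takes values in the interior of the probability simplex.
- $H=-\nabla^2\Psi$ is positive definite on $\mathbf 1^\perp$.

Thus $\Psi(\lambda+x\mathbf 1)=\Psi(\lambda)+x$ and $H\mathbf 1=0$. We write $\phi_j'=\partial\phi_j/\partial\lambda_j=-H_{jj}$.

FTRL has $\Psi(\lambda)=\min_p\{\langle\lambda,p\rangle+V(p)\}$. This is regular when $V$ has a continuous positive definite Hessian and its gradient diverges at the boundary. Examples are the Shannon entropy, the Tsallis entropies with exponent in $(0,1)$, the log-barrier, and their sums.

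FTPL has $\Psi(\lambda)=\mathbb E\min_j(\lambda_j-r_j)$. Let the $r_j$ be i.i.d. and integrable, with distribution function $F$ and a bounded, continuous, positive density $f$. Then $\Psi$ is regular, since $H$ is the graph Laplacian with positive weights
$$
-H_{jk}(\lambda)=\int f(z+\lambda_j)f(z+\lambda_k)\prod_{l\ne j,k}F(z+\lambda_l)\,dz. \tag{2}
$$

The policy draws $I_t\sim w_t=\phi(\lambda_t)$, where $\lambda_t=\eta_t\hat L_t$, $\hat L_t=\sum_{s<t}\hat\ell_s$ and $\eta_t=1/\sqrt t$. A learning rate $m/\sqrt t$ is covered by using the potential $\Psi(m\lambda)/m$.

The estimator is $\hat\ell_t=\ell_{t,I_t}G_te_{I_t}$. With importance weighting (IW), $G_t=1/w_{t,I_t}$. With geometric resampling (GR; Neu and Bartók, 2016), $G_t$ is an untruncated geometric variable with that mean. Our results hold for both. We have
$$
\mathbb E_t\hat\ell_t=\ell_t,\qquad \mathbb E_t\hat\ell_{t,j}^2=\ell_{t,j}^2\,\chi(w_{t,j})/w_{t,j},
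$$
where $\chi(w)=1$ for IW and $\chi(w)=2-w$ for GR.

### 2.2 Stability and penalty

Let $h(\lambda)=\langle\phi(\lambda),\lambda\rangle-\Psi(\lambda)$ and $b_i=\sup_\mu\{\Psi(\mu)-\mu_i\}\in(-\infty,\infty]$. Define
$$
S(\lambda)=\sum_{j}\chi(\phi_j(\lambda))\,\frac{-\phi_j'(\lambda)}{\phi_j(\lambda)},\qquad P_i(\lambda)=h(\lambda)+b_i .
$$
For FTRL, $P_i=V(e_i)-V(\phi)$. For FTPL, $P_i=\mathbb E[r_I-r_i]$, where $I$ is the selected arm. To second order, the standard decomposition in Appendix A charges $(S(\lambda_t)+P_i(\lambda_t))/(2\sqrt t)$ to round $t$.

### 2.3 Assumption on perturbations

Sections 4 and 5 concern FTPL with i.i.d. perturbations of the following kind.

**Assumption 2.2.** The density is continuous and positive. For some $\beta\ge2$, it satisfies $f(x)\asymp(1+x)^{-3}$ and $f(-x)\asymp(1+x)^{-\beta-1}$ for $x\ge0$.

We need neither unimodality, nor differentiability, nor monotonicity of $f/F$. The symmetric Pareto density $(1+|x|)^{-3}$ and Student's $t_2$ density have $\beta=2$.

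## 3 Converse of the standard analysis

### 3.1 Attaining the stability and penalty terms

Given target distributions $p_t$ and a small constant $\kappa$, our adversary plays
$$
\ell_t=(1-\kappa)\mathbf 1+\kappa\,(e_{I_{t-1}}-p_{t-1}). \tag{3}
$$
It adds a small charge to the arm that was just played. Arms played more often than their target become more expensive, so the learner's own updates pull it back to the target. All losses stay close to $1$, so the estimator keeps its full variance.

**Theorem 3.1.** *Let $\Psi$ be regular. Fix $\lambda\in\mathbb R^K$, an arm $i$, a number $R<S(\lambda)+P_i(\lambda)$ and $\varepsilon>0$. For every sufficiently large $T$, there is a memory-one adversary under which $i$ is the unique optimal arm,*
$$
\mathrm{Reg}_T\ge R\sqrt T,\qquad\text{and}\qquad \|\mathbb Ew_t-\phi(\lambda)\|_\infty\le\varepsilon\quad\text{for }\varepsilon T\le t\le(1-\varepsilon)T .
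$$

**Corollary 3.2.** *Let $g$ be bounded on the simplex and continuous in its interior. Suppose that*
$$
\mathrm{Reg}_T(i)\le\sum_{t\le T}\frac{g(\mathbb Ew_t)}{2\sqrt t}+o(\sqrt T)
$$
*uniformly over memory-one adversaries. Then $S(\lambda)+P_i(\lambda)\le g(\phi(\lambda))$ for every $\lambda$.*

The corollary applies however the regret bound was proved, and it loses no constant. For example, take IW and $V(p)=-\frac2m\sum_j\sqrt{p_j}$. Then
$$
S(0)+P_i(0)=\frac{2m(K-1)}{\sqrt K}+\frac{2(\sqrt K-1)}m\ \ge\ (4-o(1))\sqrt K\qquad(K\to\infty).
$$
Hence no choice of $m$ improves the constant in the bound $4\sqrt{KT}+1$ that Zimmert and Seldin (2021) prove for this estimator.

### 3.2 Characterization of BOBW policies

The function $S$ describes infinitesimal steps, while the estimator makes large jumps on rarely played arms. The pointwise condition is nevertheless sufficient as well.

**Theorem 3.3.** *Let $\Psi$ be regular, and let $\rho:[0,1]\to[0,\infty)$ be concave and nondecreasing with $\rho(1)>0$. The following are equivalent.*

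*(a) For all adaptive adversaries, all $T$ and all $i$,*
$$
\mathrm{Reg}_T(i)\lesssim\sum_{t\le T}\frac{\rho(\Pr[I_t\ne i])}{\sqrt t}. \tag{4}
$$

*(b) Inequality (4) holds with an additional $o(\sqrt T)$ term, uniformly over memory-one adversaries.*

*(c) For all $\lambda$ and $i$, both $S(\lambda)\lesssim\rho(1-\phi_i(\lambda))$ and $P_i(\lambda)\lesssim\rho(1-\phi_i(\lambda))$.*

With $\rho\equiv1$, the regret is $O(\sqrt T)$ exactly when the penalty and all ratios $-\phi_j'/\phi_j$ are bounded. With $\rho(u)=\sqrt u$, (4) is the inequality on which the self-bounding technique rests. For a symmetric policy at $\lambda=(0,c,\dots,c)$ with $c\geq 0$, condition (c) then requires $-\phi_j'\lesssim\phi_j^{3/2}$. This is the condition that Lee et al. (2025) found to be violated.

The final regret guarantee can be characterized too. Consider the bound
$$
\mathrm{Reg}_T\lesssim\frac{\log^q(eT)}{\Delta}+\sqrt{\frac C\Delta\,\log^q\Big(e+\frac{\Delta T}{C}\Big)}, \tag{5}
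$$
where the last term is $0$ for $C=0$. FTRL with the $1/2$-Tsallis entropy satisfies (5) with $q=1$ (Masoudian and Seldin, 2021).

**Corollary 3.4.** *Let $\Psi$ be regular. There is $q\ge0$ such that (5) holds in every environment satisfying (1) if and only if there is $q'\ge0$ such that, for all $\lambda$ and $i$,*
$$
S(\lambda)+P_i(\lambda)\lesssim\sqrt{u\log^{q'}(e/u)},\qquad\text{where } u=1-\phi_i(\lambda).
$$

## 4 BOBW guarantee with light left tails

Let $a=(\min\{\beta,3\}-1)/2\in[1/2,1]$ and $\Lambda_T=\sum_{t\le T}t^{-a}$. Then $\Lambda_T\asymp\log(eT)$ for $\beta\ge3$, and $\Lambda_T\asymp T^{(3-\beta)/2}$ for $\beta<3$.

**Theorem 4.1.** *Under Assumption 2.2, FTPL satisfies $\mathrm{Reg}_T\lesssim\sqrt{KT}$ against every adaptive adversary. Under (1), with $\omega=\sum_{j\ne i^*}1/\Delta_j$, it satisfies*
$$
\mathrm{Reg}_T\lesssim\omega\Lambda_T+\sqrt{C\omega\Lambda_T}.
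$$
*The constants do not depend on $K$. Of the two bounds on $f(-x)$, only the upper one is needed.*

For $\beta\ge3$ this is a BOBW guarantee in the whole self-bounding regime. It covers the Laplace–Pareto distribution of Lee et al. (2025). It also covers their asymmetric Pareto distribution with indices $(2,3)$, which their condition $\beta\ge4$ excludes.

## 5 FTPL with heavy left tails

Let $\Gamma(T)$ be the supremum of $\Delta\cdot\mathrm{Reg}_T$ over all gaps and environments satisfying (1) with $C=0$. It is the smallest number for which the guarantee $\Gamma(T)/\Delta$ is valid.

### 5.1 Two arms

With two arms, the policy depends only on $r_2-r_1$, whose tails have index $2$ for every $\beta\ge2$.

**Proposition 5.1.** *Under Assumption 2.2, $\Gamma(T)=\Theta(\log T)$ if $K=2$. The same holds for every $K$ if $\beta\ge3$.*

### 5.2 Three or more arms

At $\lambda=(0,c,c)$, arm $2$ can be selected in two ways:

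- Its own perturbation is about $c$. This has probability of order $c^{-2}$, and it varies with $\lambda_2$ on the scale $c$.
- The perturbation of arm $1$ falls below $-c$. This has probability of order $c^{-\beta}$, and arms $2$ and $3$ then compete on the scale $1$.

The second event contributes $c^{2-\beta}$ to $S$, while Theorem 3.3 allows only $1/c$. The adversary can keep the two arms aligned as long as a step of the estimator, $\eta_tc^2$, is at most a constant. This gives the critical value $c\asymp T^{1/4}$.

**Theorem 5.2.** *Let $K\ge3$, let Assumption 2.2 hold with $2\le\beta<3$, and let $T$ be sufficiently large.*

*(i) Some adaptive adversary satisfies (1) with $C=0$ and $\Delta\asymp T^{-(\beta-2)/4}$, and forces $\mathrm{Reg}_T\gtrsim T^{1-\beta/4}$. Consequently $\Gamma(T)=\Theta(T^{(3-\beta)/2})$.*

*(ii) Some memory-one adversary satisfies (1) with $C=0$ and forces $\Delta\cdot\mathrm{Reg}_T\gtrsim T^{\zeta(3-\beta)}$, where $\zeta>0$ is an absolute constant.*

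**Corollary 5.3.** *For $K\ge3$, there is a constant $\Delta>0$ such that FTPL with symmetric Pareto perturbations of shape $2$ has worst-case regret $\Theta(\sqrt T)$ under (1) with gap $\Delta$ and $C=0$.*

*Remark 5.4.* The adversary in (i) uses $\hat L_t$. Under IW this is a function of the played arms, and under GR it also requires the past resampling counts. Part (ii) shows that hiding those counts does not restore a logarithmic guarantee.

## 6 Conclusion

For smooth FTRL and FTPL policies, a very simple adversary attains the stability and penalty terms at every state. This turns the standard sufficient conditions into a characterization of BOBW in the self-bounding regime. For FTPL with at least three arms, the guarantee breaks down exactly when the left tail index drops below $3$. We have not determined whether an oblivious adversary can cause this failure. The best exponent in Theorem 5.2(ii) and the optimal dependence on $K$ in Theorem 3.3 also remain open.

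## Appendix A. Regret decomposition

We use the standard decomposition in both directions, so we record it as an identity. Let $\Psi_t(L)=\sqrt t\,\Psi(L/\sqrt t)$ and $d_j(\lambda,x)=\phi_j(\lambda)-\phi_j(\lambda+xe_j)$. By concavity, $d_j\ge0$ for $x\ge0$. Define
$$
\mathrm{stab}_t=\langle w_t,\hat\ell_t\rangle-\Psi_t(\hat L_{t+1})+\Psi_t(\hat L_t)=\int_0^{\hat\ell_{t,I_t}}d_{I_t}(\lambda_t,\eta_tx)\,dx\ \ge0,
$$
$$
\mathrm{pen}_t=\int_{\sqrt{t-1}}^{\sqrt t}h(\hat L_t/s)\,ds .
$$
The derivative of $s\mapsto s\Psi(L/s)$ is $-h(L/s)$. Hence $\mathrm{pen}_t=\Psi_{t-1}(\hat L_t)-\Psi_t(\hat L_t)$ for $t\ge2$, and $\mathrm{pen}_1=-\Psi(0)$. Telescoping gives, on every sample path,
$$
\sum_{t\le n}\langle w_t-e_i,\hat\ell_t\rangle=\sum_{t\le n}(\mathrm{stab}_t+\mathrm{pen}_t)+\Psi_n(\hat L_{n+1})-\hat L_{n+1,i}. \tag{6}
$$

**Upper bounds.** The function $s\Psi(L/s)$ is concave in $s$, so $h(L/s)$ is nondecreasing in $s$. The last two terms of (6) total at most $\sqrt n\,b_i$. Therefore
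$$
\mathrm{Reg}_T(i)\le\sum_{t\le T}\mathbb E\big[\mathrm{stab}_t+(\sqrt t-\sqrt{t-1})P_i(\lambda_t)\big]. \tag{7}
$$
Suppose $d_j(\lambda_t,x)\le w_{t,j}(A_1x+A_2\min\{x,1\})$ for all $x\ge0$. Given $I_t=j$, the weight $G_t$ has mean $1/w_{t,j}$ and second moment at most $2/w_{t,j}^2$. Hence
$$
\mathbb E_t\big[\mathrm{stab}_t\,\mathbb 1\{I_t=j\}\big]\le A_1\eta_t+A_2\min\{\eta_t,w_{t,j}\}. \tag{8}
$$

**Lower bounds.** Call $\tau\ge2$ an *exit time* if the event $\{\tau\le t\}$ is determined before $I_t$ is drawn.

**Lemma A.1.** *Let $\tau$ be an exit time with $\Pr[\tau\le T]=O(T^{-3/4})$. Suppose $w_{t,i}$ is bounded below by a positive constant for $t\le n:=\min\{T,\tau-1\}$. Then*
$$
\mathrm{Reg}_T(i)\ge\mathbb E\Big[\sum_{t\le n}(\mathrm{stab}_t+\mathrm{pen}_t)+\sqrt n\,(\Psi(\lambda_n)-\lambda_{n,i})\Big]-O(T^{1/4}),
$$
$$
\mathrm{Reg}_T(i)-\mathrm{Reg}_T(j)\ge\mathbb E\big[\sqrt n\,(\lambda_{n,j}-\lambda_{n,i})\big]-O(T^{1/4})\quad\text{for every }j.
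$$

*Proof.* The rounds after $n$ change either left-hand side by at most $T\Pr[\tau\le T]$. In the remaining rounds we may replace $\ell_t$ by $\hat\ell_t$, because $\{t\le n\}$ is determined before $I_t$ is drawn.

For the first inequality, use (6) and $\Psi_n(\hat L_{n+1})\ge\Psi_n(\hat L_n)$. For the second, use $\hat L_{n+1,j}\ge\hat L_{n,j}$. In both cases the remaining error is
$$
\mathbb E\hat\ell_{n,i}\le\Big(\mathbb E\sum_{t\le n}\hat\ell_{t,i}^6\Big)^{1/6}=O(T^{1/6}).\qquad\square
$$

## Appendix B. Proof of Theorem 3.1: memory-one adversary

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and let $\|\cdot\|$ be the Euclidean norm.

### B.1 Tracking a target path

**Lemma B.1.** *Let $B\ge2$, $\kappa\in[1/B,1/2]$ and $\max\{2,T/B\}\le t_0\le T$. Let $\gamma_1,\dots,\gamma_T\in\mathbb R^K$ satisfy*
$$
\gamma_t=0\ \text{ for }t\le t_0,\qquad\|\gamma_t\|\le B,\qquad\|\gamma_{t+1}-\gamma_t\|\le B/T.
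$$
*Suppose $\min_j\phi_j(\lambda)\ge1/B$ and $H(\lambda)\succeq\Pi/B$ whenever $\|\Pi(\lambda-\gamma_t)\|\le1$ for some $t$. Let $\ell_t=0$ for $t<t_0$, and use (3) with $p_t=\phi(\gamma_t)$ for $t\ge t_0$. Then, for $\delta\in(0,1]$, the first time $\tau$ at which $\|\Pi(\lambda_t-\gamma_t)\|>\delta$ satisfies*
$$
\Pr[\tau\le T]\le\frac{A_KB^{A}}{T\delta^6},
$$
*where $A$ is absolute and $A_K$ depends only on $K$.*

*Proof.* Write $\eta=T^{-1/2}$. The letter $Q$ denotes positive quantities of the form $A_KB^A$, which may change between occurrences. Put
$$
x_t=\Pi(\lambda_t-\gamma_t),\qquad \xi_t=e_{I_t}-\phi(\gamma_t).
$$
For $t\ge t_0$ we have $\ell_t\in[1-2\kappa,1]^K$ and $\Pi\ell_t=\kappa\xi_{t-1}$. Also $x_t=0$ for $t\le t_0$.

Fix $t_0\le t<\min\{\tau,T\}$. Then $\eta\le\eta_{t+1}\le\eta_t\le\sqrt B\,\eta$, and
$$
D_t:=x_{t+1}-x_t=\eta_t\Pi\hat\ell_t+\Big(\frac{\eta_{t+1}}{\eta_t}-1\Big)\Pi(\lambda_t+\eta_t\hat\ell_t)-\Pi(\gamma_{t+1}-\gamma_t).
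$$
Since $\mathbb E_t\|\hat\ell_t\|^k\le k!B^k$, we obtain
$$
\|\mathbb E_tD_t-\eta_t\kappa\xi_{t-1}\|\le Q\eta^2,\qquad \mathbb E_t\|D_t\|^k\le Q\eta^k\quad(k\le6).
$$

The feedback arrives one round late. We absorb the delay with a perturbed test function, a standard device in stochastic approximation (Kushner and Yin, 2003). Let $U(x)=\|x\|^6$ and
$$
M_t=U(x_t)+\eta_t\kappa\langle\nabla U(x_t),\xi_{t-1}\rangle .
$$
With absolute constants,
$$
U(x+D)=U(x)+\langle\nabla U(x),D\rangle+O(\|x\|^4\|D\|^2+\|D\|^6),
$$
$$
\|\nabla U(x+D)-\nabla U(x)\|=O(\|x\|^4\|D\|+\|D\|^5).
$$
Using $\|x_t\|\le1$, we get
$$
\mathbb E_tM_{t+1}-M_t\le\eta_{t+1}\kappa\langle\nabla U(x_t),\mathbb E_t\xi_t\rangle+Q\eta^2\|x_t\|^4+Q\eta^6 .
$$
Here $\mathbb E_t\xi_t=\phi(\lambda_t)-\phi(\gamma_t)$, so the bound on $H$ gives $\langle x_t,\mathbb E_t\xi_t\rangle\le-\|x_t\|^2/B$. The first term is therefore at most $-\eta\|x_t\|^6/B^2$. Maximizing over $\|x_t\|$ yields $\mathbb E_tM_{t+1}-M_t\le Q\eta^4$.

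Finally, $M_{t_0}=0$, and Young's inequality gives $M_t\ge\|x_t\|^6/2-Q\eta^6$ for all $t\ge t_0$. Optional stopping at $\min\{\tau,T\}$ gives $\delta^6\Pr[\tau\le T]\le QT\eta^4=Q/T$. $\square$

### B.2 Proof of Theorem 3.1

Choose $\mu$ with
$$
S(\lambda)+h(\lambda)+\Psi(\mu)-\mu_i>R. \tag{9}
$$
Lowering $\mu_i$ increases $\Psi(\mu)-\mu_i$, so we may assume $\mu_i<\mu_j$ for all $j\ne i$. We may also decrease $\varepsilon$.

Let $\gamma:[0,1]\to\mathbb R^K$ equal $0$ on $[0,\varepsilon/2]$, $\lambda$ on $[\varepsilon,1-\varepsilon]$ and $\mu$ at $1$, with linear interpolation in between. Fix $\kappa\in(0,1/2)$. Apply Lemma B.1 with $\gamma_t=\gamma(t/T)$, $t_0=\lfloor\varepsilon T/2\rfloor$ and $\delta=T^{-1/24}$. By compactness, $B$ can be chosen independently of $T$. Hence $\Pr[\tau\le T]=O(T^{-3/4})$, which proves the claim about $\mathbb Ew_t$.

The functions $\phi$, $H$, $h$ and $\Psi(\lambda)-\lambda_i$ are continuous and invariant under shifts along $\mathbf 1$. Uniformly over $t\le n$, we thus have
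$$
\mathrm{pen}_t=(\sqrt t-\sqrt{t-1})\,(h(\gamma_t)+o(1)).
$$
For $t_0\le t\le n$, on the event $\{I_t=j,\ G_t\le T^{1/4}\}$, the step $\eta_t\hat\ell_{t,j}$ is $o(1)$. On this event,
$$
\mathrm{stab}_t=\tfrac12\eta_t\hat\ell_{t,j}^2\,(H_{jj}(\gamma_t)+o(1)).
$$
The truncation changes the second moment of $G_t$ by $o(1)$, and $\mathrm{stab}_t\ge0$ always. Therefore
$$
\mathbb E_t\,\mathrm{stab}_t\ge\tfrac12\eta_t\big((1-2\kappa)^2S(\gamma_t)-o(1)\big).
$$
Lemma A.1 now gives
$$
\liminf_{T\to\infty}\frac{\mathrm{Reg}_T(i)}{\sqrt T}\ge(1-2\kappa)^2\int_{\varepsilon/2}^1\frac{S(\gamma(s))}{2\sqrt s}\,ds+\int_0^1\frac{h(\gamma(s))}{2\sqrt s}\,ds+\Psi(\mu)-\mu_i .
$$
The range of $\gamma$ is a compact set that does not depend on $\varepsilon$. As $\varepsilon,\kappa\to0$, the right-hand side therefore tends to the left-hand side of (9). It exceeds $R$ once both are small.

The second inequality of Lemma A.1 gives $\mathrm{Reg}_T(i)-\mathrm{Reg}_T(j)\ge(\mu_j-\mu_i-o(1))\sqrt T$. Thus $i$ is the unique optimal arm. $\square$

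### B.3 Proof of Corollary 3.2

The weights $1/(2\sqrt t)$ sum to $(1+o(1))\sqrt T$. The rounds outside $[\varepsilon T,(1-\varepsilon)T]$ carry total weight $O(\sqrt{\varepsilon T})$. Apply the assumed bound to the adversary of Theorem 3.1 and divide by $\sqrt T$. Then let $T\to\infty$, $\varepsilon\to0$ and $R\uparrow S(\lambda)+P_i(\lambda)$, in this order. $\square$

## Appendix C. Proofs of the characterization

### C.1 Proof of Theorem 3.3

Clearly (a) implies (b). By Corollary 3.2, (b) implies that for some $A>0$,
$$
S(\lambda)+P_i(\lambda)\le A\rho(1-\phi_i(\lambda))\quad\text{for all }\lambda,i. \tag{10}
$$

**(10) implies (c).** The bound on $P_i$ follows from $S\ge0$. To bound $S$, let $k$ minimize $\lambda_k$. The definition of $b_k$ gives
$$
P_k(\lambda)\ge\langle\phi(\lambda),\lambda\rangle-\lambda_k\ge0.
$$
Hence $S(\lambda)\le A\rho(1-\phi_k(\lambda))$, which is the claim for $i=k$. Moreover, at every $\lambda$, both $S(\lambda)$ and $\langle\phi(\lambda),\lambda\rangle-\min_j\lambda_j$ are at most $A'=A\rho(1)$.

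Apply the second of these bounds at $\lambda'=\lambda-2A'e_k$. It gives $\phi_k(\lambda')\ge1/2$. Since $-\partial_k\log\phi_k\le S\le A'$, we obtain
$$
\phi_k(\lambda)\ge a_0:=\tfrac12e^{-2A'^2}.
$$
For $i\ne k$, concavity gives $\rho(1-\phi_i(\lambda))\ge\rho(a_0)\ge a_0\rho(1)$. Thus $S(\lambda)\le(A/a_0)\,\rho(1-\phi_i(\lambda))$.

**(c) implies (a).** Fix $i$, put $u=1-\phi_i$, and let $A$ be the constant in (c). We have $H_{kk}\le\phi_kS$ for every $k$. Since $H\succeq0$ and $H\mathbf 1=0$,
$$
H_{ii}=(\mathbf 1-e_i)^\top H(\mathbf 1-e_i)\le\Big(\sum_{k\ne i}\sqrt{H_{kk}}\Big)^2\le KuS .
$$
All diagonal entries of $H$, and hence all entries, are at most $KuS$ in absolute value. It follows that $|\partial_j\log u|\le KA\rho(u)$ for every $j$.

Fix $\lambda$ and $j$, and put $u_0=u(\lambda)$ and $x_0=1/(4KA\rho(u_0))$. As long as $u\le2u_0$, we have $\rho(u)\le2\rho(u_0)$. Because $1/2<\log2$, this implies $u(\lambda+xe_j)\le2u_0$ for all $x\in[0,x_0]$. On this interval $H_{jj}\le2A\rho(u_0)\phi_j(\lambda)$, since $\phi_j$ decreases along the ray. Consequently,
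$$
d_j(\lambda,x)\le4KA\rho(u_0)\,\phi_j(\lambda)\,x
$$
for $x\le x_0$. For $x>x_0$, the same bound follows from $d_j\le\phi_j(\lambda)$.

By (8), $\mathbb E_t\,\mathrm{stab}_t\le4K^2A\,\eta_t\,\rho(u(\lambda_t))$. Now (7) and Jensen's inequality give (4). $\square$

### C.2 Proof of Corollary 3.4

Assume (5). We may suppose $S(\lambda)+P_i(\lambda)>0$ and take $R>0$ in Theorem 3.1. The resulting environment satisfies (1) with all gaps equal to $1$ and $C=N$. Also $N/T=u+O(\varepsilon)$. Dividing (5) by $\sqrt T$ and passing to the limit gives
$$
S(\lambda)+P_i(\lambda)\lesssim\sqrt{u\log^q(e+1/u)}.
$$

Conversely, let $\rho(u)^2=u\log^{q'}(e^{q'+1}/u)$. This function is concave and increasing on $[0,1]$, and so is $\rho$. The hypothesis gives (10), and hence (4).

In (4) with $i=i^*$, the rounds $t\le N$ contribute $O(\sqrt N)$. By the Cauchy–Schwarz and Jensen inequalities, the other rounds contribute at most $\sqrt{\log(eT/N)\cdot T\rho(N/T)^2}$. With $q=q'+1$,
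$$
\mathrm{Reg}_T\lesssim\sqrt{N\log^q(e^q+T/N)},
$$
and the right-hand side is increasing in $N$.

If $\mathrm{Reg}_T\le C$, then (1) gives $N\le2C/\Delta$, which yields the second term of (5). Otherwise $N\le2\,\mathrm{Reg}_T/\Delta$. Since $N\ge\Pr[I_1\ne i^*]\gtrsim1$, we then have $\mathrm{Reg}_T^2\lesssim\mathrm{Reg}_T\log^q(eT)/\Delta$, which yields the first term. $\square$

## Appendix D. Proof of Theorem 4.1: upper bound for FTPL

In this appendix, constants do not depend on $K$. We use only the upper bound on the left tail, so we may assume $\beta\le3$. As in Honda et al. (2023) and Lee et al. (2024), we bound the stability of an arm both by its gap and by its rank.

Let $\bar F=1-F$. For $y\ge0$ we have $\bar F(y)\asymp(1+y)^{-2}$ and $F(-y)\lesssim(1+y)^{-\beta}$. The density of $r_j-r_k$ at $y$ is at most
$$
2\sup_{|z|\ge|y|/2}f(z)\lesssim(1+|y|)^{-3}. \tag{11}
$$

### D.1 Penalty

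By (11),
$$
P_i=\sum_{j\ne i}\mathbb E\big[(r_j-r_i)\mathbb 1\{I=j\}\big]\lesssim\sum_{j\ne i}\int_0^\infty\min\{\phi_j,y^{-2}\}\,dy=2\sum_{j\ne i}\sqrt{\phi_j}. \tag{12}
$$

### D.2 Stability

Relabel the arms and shift $\lambda$ so that $0=\lambda_1\le\dots\le\lambda_K$.

**Lemma D.1.** *For all $x\ge0$,*
$$
d_j(\lambda,x)\lesssim\phi_j\Big(\frac x{1+\lambda_j}+(1+\lambda_j)^{2-\beta}\min\{x,1\}\Big)\qquad(j\ge2), \tag{13}
$$
$$
d_j(\lambda,x)\lesssim\phi_j\,x/\sqrt j\qquad(j\ge1), \tag{14}
$$
$$
d_1(\lambda,x)\lesssim x\sum_{j\ge2}(1+\lambda_j)^{-1}. \tag{15}
$$

*Proof.* Let $Y=\max_{k\ne j}(r_k+\lambda_j-\lambda_k)$. Throughout, an empty maximum is $-\infty$. Then
$$
\phi_j=\mathbb E\bar F(Y),\qquad-\phi_j'=\mathbb Ef(Y),\qquad d_j=\Pr[Y<r_j\le Y+x].
$$

*Proof of (13).* For $y\ge0$ we have $\Pr[y<r_j\le y+x]\lesssim x\bar F(y)/(1+y)$. So the event $\{Y\ge\lambda_j/2\}$ contributes $O(\phi_jx/(1+\lambda_j))$.

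Let $Y'$ be the maximum restricted to $k\ne1,j$. The complementary event contributes at most a constant times
$$
\min\{x,1\}\,F(-\lambda_j/2)\Pr[Y'<\lambda_j/2].
$$
Since $\phi_j\ge\bar F(\lambda_j)F(0)\Pr[Y'<\lambda_j/2]$, this gives (13).

*Proof of (14).* Let $Y^-$ and $Y^+$ be the maxima restricted to $k<j$ and $k>j$. Put $y=\lambda_j+\sqrt j$ and $\psi(z)=(1+z_+)^{-3}$. Then
$$
\phi_j\ge\bar F(y)F(\sqrt j)^{j-1}\Pr[Y^+\le y]\gtrsim y^{-2}\Pr[Y^+\le y].
$$
We have $f\lesssim\psi$, and $\psi$ is nonincreasing. Splitting at $Y=y$ gives
$$
\mathbb Ef(Y)\lesssim\frac{\phi_j}y+\Pr[Y^+\le y]\,\mathbb E\psi(Y^-)\lesssim\phi_j\Big(\frac1{\sqrt j}+y^2\,\mathbb E\psi(Y^-)\Big).
$$
The maximum $Z_n$ of $n$ perturbations satisfies
$$
\mathbb E\psi(Z_n)\le\int_0^\infty3(1+z)^{-4}e^{-n\bar F(z)}\,dz\lesssim(1+n)^{-3/2}.
$$
If $\lambda_j\le\sqrt j$, then $Y^-\ge\max_{k<j}r_k$ gives $y^2\,\mathbb E\psi(Y^-)\lesssim j^{-1/2}$. If $\lambda_j>\sqrt j$, we split on whether $r_1<-\lambda_j/2$ and get
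$$
y^2\,\mathbb E\psi(Y^-)\le4\lambda_j^2\big(\psi(\lambda_j/2)+F(-\lambda_j/2)\,\mathbb E\psi(Z_{j-2})\big)\lesssim\lambda_j^{-1}+j^{-3/2}\lesssim j^{-1/2}.
$$
Thus $-\phi_j'\lesssim\phi_j/\sqrt j$. Increasing $\lambda_j$ does not decrease the rank of arm $j$ and does not increase $\phi_j$. Integrating along the ray proves (14).

*Proof of (15).* A union bound gives $d_1\le\sum_{j\ge2}\Pr[\lambda_j-x\le r_j-r_1\le\lambda_j]$. If $x\le\lambda_j/2$, the $j$-th term is $O(x(1+\lambda_j)^{-3})$ by (11). Otherwise it is $O(\min\{x,1\})$, and $\min\{x,1\}\le3x/(1+\lambda_j)$. $\square$

### D.3 Summation over arms

Take $\lambda=\lambda_t$ and $\eta=\eta_t\le1$, and let $E_j=\mathbb E_t[\mathrm{stab}_t\mathbb 1\{I_t=j\}]$. By (8) and (14), $E_j\lesssim\eta/\sqrt j$. Together with (7) and (12), this proves $\mathrm{Reg}_T\lesssim\sqrt{KT}$.

For $j\ge2$, (11) gives $\phi_j\lesssim(1+\lambda_j)^{-2}$. Hence
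$$
\min\{\eta,\phi_j\}\le\eta^a\phi_j^{1-a}\lesssim\eta^a(1+\lambda_j)^{\beta-3}.
$$
By (8) and (13), $E_j\lesssim\eta^a/(1+\lambda_j)$ for $j\ge2$.

Let $z\ge1$ solve $\sum_j(z+\lambda_j)^{-2}=1$, and put $v_j=1/(z+\lambda_j)$. Since $\sum_k\bar F(z+\lambda_k)\lesssim1$ and $F(1)>0$,
$$
\phi_j\ge\bar F(z+\lambda_j)\prod_{k\ne j}F(z+\lambda_k)\gtrsim v_j^2 .
$$
We claim that $\sum_jE_j\lesssim\eta^a\sum_{j\ne i}v_j$ for every $i$.

- **Case $z\ge2$.** At most $4z^2$ arms have $\lambda_j\le z$, and by the rank bound they contribute $O(\eta z)$. The other arms contribute $O(\eta^a\sum_jv_j)$. The claim follows from $z=z\sum_jv_j^2\le\sum_jv_j$ and $v_i\le\frac12\le\frac14\sum_jv_j$.
- **Case $z<2$.** Now $\phi_1\gtrsim1$ and $(1+\lambda_j)^{-1}\le2v_j$. By (8) and (15), $E_1\lesssim\eta\sum_{j\ge2}v_j$. The total is $O(\eta^a\sum_{j\ge2}v_j)$, and the claim follows because $v_1$ is the largest $v_j$.

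Combining the claim with (7), (12) and the Cauchy–Schwarz inequality,
$$
\mathrm{Reg}_T\lesssim\sum_{t\le T}t^{-a/2}\sum_{j\ne i^*}\mathbb E\sqrt{w_{t,j}}\le\sum_{j\ne i^*}\sqrt{\Lambda_TN_j}\le\sqrt{\omega\Lambda_T(\mathrm{Reg}_T+C)},
$$
where the last step uses (1). Solving for $\mathrm{Reg}_T$ completes the proof. $\square$

## Appendix E. Proofs of the results in Section 5

### E.1 Proof of Proposition 5.1

Let $K=2$ and $\lambda=(0,c)$ with $c\ge0$. By (11), $H_{11}=H_{22}\lesssim(1+c)^{-3}$. Also $\phi_1\ge\phi_2\gtrsim(1+c)^{-2}$, so $S\lesssim\sqrt{\phi_2}$. Together with (12), this is condition (c) of Theorem 3.3 for $\rho(u)=\sqrt u$. Hence $\mathrm{Reg}_T\lesssim\sqrt{N\log(eT)}$, and $\Gamma(T)\lesssim\log(eT)$. For $\beta\ge3$, the same upper bound follows from Theorem 4.1.

Every Bernoulli instance with a unique optimal arm satisfies (1) with $C=0$. The policy is therefore consistent on these instances, and the lower bound of Lai and Robbins (1985) gives $\Gamma(T)\gtrsim\log T$. $\square$

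### E.2 Regret along the hard path

From now on, $K\ge3$ and $2\le\beta<3$. Let $c=c(T)\to\infty$ with $c\le T^{1/4}$. Define $t_0=\lceil T/c^2\rceil$ and
$$
c_t=c\,(t/T)^{1/4}\min\{1,(t-t_0)_+/t_0\},\qquad\gamma_t=(0,c_t,\dots,c_t).
$$
Write $\mathrm{dist}_t(\lambda)=\min_{x\in\mathbb R}\|\lambda-\gamma_t-x\mathbf 1\|_\infty$.

Add the constant $\mathbb Er_1$ to $\Psi$, which does not change the policy. Then $h(\lambda)=\mathbb E[r_I-r_k]$ for any fixed $k$. If $k$ minimizes $\lambda_k$, then $r_I\ge r_k$. Thus $h\ge0$ and $\mathrm{pen}_t\ge0$.

Suppose $\mathrm{dist}_t(\lambda)\le1+c_t/4$. Then $\lambda_j-\lambda_1\ge c_t/2-2$ for $j\ge2$, and any two coordinates differ by at most $3c_t/2+2$. It follows that
$$
\phi_1\gtrsim1,\qquad\phi_j\asymp(1+c_t)^{-2}\quad(j\ge2),\qquad0\le\lambda_1-\Psi(\lambda)\lesssim(1+c_t)^{-1}. \tag{16}
$$
For the lower bounds on $\phi$, require the arm's own perturbation to be large enough and all others to be negative. The upper bounds follow from (11) and from $\lambda_1-\Psi(\lambda)=\mathbb E\max_j(r_j-r_1-\lambda_j+\lambda_1)$.

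Suppose $\mathrm{dist}_t(\lambda)\le2$, and shift $\lambda$ so that $\|\lambda-\gamma_t\|_\infty\le2$. Restricting the integral in (2) to $[-c_t,-c_t+1]$ and to $[2,3]$, respectively, gives
$$
H_{22}\ge-H_{23}\gtrsim F(-c_t-2)\gtrsim(1+c_t)^{-\beta},\qquad-H_{1j}\gtrsim(1+c_t)^{-3}\quad(j\ge2). \tag{17}
$$

**Lemma E.1.** *Suppose an adversary and an exit time $\tau$ satisfy the following.*

1. *$\mathrm{dist}_t(\lambda_t)\le1+c_t/4$ for all $t\le\min\{T,\tau-1\}$.*
2. *$\Pr[\tau\le T]\le T^{-3/4}$.*
3. *For each $t\in[T/2,T]$, with probability at least $1/2$ we have $t<\tau$, $\mathrm{dist}_t(\lambda_t)\le1$ and $\ell_{t,2}\ge1/4$.*

*Then, for large $T$, arm $1$ is optimal and $\mathrm{Reg}_T\gtrsim\sqrt T\,c^{2-\beta}$. Moreover, (1) holds with $C=0$ and all gaps equal to some $\Delta\asymp c^{4-\beta}/\sqrt T$.*

*Proof.* Consider a round in which the event in condition 3 occurs. Then $c_t\asymp c$, and (17) gives $d_2(\lambda_t,x)\gtrsim c^{-\beta}\min\{x,1\}$.

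Arm $2$ is played with probability $w_{t,2}\asymp c^{-2}$. Given this, $G_t\ge1/(2w_{t,2})$ with probability at least $1/2$, in which case $\hat\ell_{t,2}\gtrsim c^2$. Since $\eta_tc^2\le\sqrt2$,
$$
\mathbb E_t\,\mathrm{stab}_t\gtrsim c^{-2}\cdot c^{-\beta}\eta_tc^4=\eta_tc^{2-\beta}.
$$
All other stability and penalty terms are nonnegative. By Lemma A.1 and (16),
$$
\mathrm{Reg}_T(1)\ge\Omega(\sqrt T\,c^{2-\beta})-O(\sqrt T/c)-O(T^{1/4}).
$$
The first term dominates, because $\beta<3$ and $T^{1/4}\le\sqrt T/c$. The second inequality of Lemma A.1 gives $\mathrm{Reg}_T(1)-\mathrm{Reg}_T(j)\gtrsim c\sqrt T$ for $j\ge2$, so arm $1$ is optimal.

By (16),
$$
N\lesssim t_0+\sum_{t\le T}c^{-2}\sqrt{T/t}+T^{1/4}\lesssim T/c^2 .
$$
Hence $\mathrm{Reg}_T\ge\Delta N$ when $\Delta$ is a sufficiently small constant multiple of $c^{4-\beta}/\sqrt T$. This last quantity is at most $1$. $\square$

### E.3 Proof of Theorem 5.2(i)

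Take $c=\theta T^{1/4}$, where $\theta\in(0,1]$ is a small constant chosen below. Then $c_t\le\theta t^{1/4}$. For $t\ge t_0$, define the target and the error
$$
y_t=\tfrac12(t-t_0)\mathbf 1+\sqrt t\,\gamma_t,\qquad X_t=\hat L_t-y_t .
$$
Thus $\mathrm{dist}_t(\lambda_t)\le\|X_t\|_\infty/\sqrt t$. Let $\tau$ be the first $t\ge t_0$ with $\|X_t\|_\infty>\sqrt t\,(1+c_t/4)$. The adversary plays
$$
\ell_{t,j}=y_{t+1,j}-y_{t,j}-\tfrac14\,\mathrm{sgn}(X_{t,j})\qquad(t_0\le t<\tau),
$$
and zero losses in all other rounds.

The increments of $\sqrt t\,c_t$ are nonnegative and $O(t_0^{-1/4})$. For large $T$, the losses above therefore lie in $[1/4,1]$. Also $X_{t_0}=0$, and condition 1 of Lemma E.1 holds by construction.

For the other two conditions we use an exponential drift argument in the style of Hajek (1982). Let $\nu_t=s/(1+c_t)^2$, where $s>0$ is a small constant independent of $\theta$. Fix $j$ and $t_0\le t<\tau$, and write $X=X_{t,j}$ and $D=X_{t+1,j}-X$. Then
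$$
\mathbb E_tD=-\tfrac14\,\mathrm{sgn}(X),\qquad |D|\le\hat\ell_{t,j}+1.
$$
By (16), $\nu_t\le w_{t,j}/2$ when $s$ is small. For both estimators this gives
$$
\mathbb E_t\big[D^2e^{\nu_t|D|}\big]\lesssim1/w_{t,j}\lesssim(1+c_t)^2 .
$$
By Taylor's theorem and $|\sinh|\ge\cosh-1$, for small $s$,
$$
\begin{aligned}
\mathbb E_t\cosh(\nu_t(X+D))&\le\cosh(\nu_tX)-\frac{\nu_t}4|\sinh(\nu_tX)|+O(s\nu_t)\cosh(\nu_tX)\\
&\le\Big(1-\frac{\nu_t}8\Big)\cosh(\nu_tX)+\frac{\nu_t}4 .
\end{aligned}
$$
Since $\nu_{t+1}\le\nu_t$, induction gives $\mathbb E[\cosh(\nu_tX_{t,j})\mathbb 1\{\tau\ge t\}]\le2$ for all $t\ge t_0$. Hence
$$
\Pr\big[\tau\ge t,\ \|X_t\|_\infty>x\big]\le4Ke^{-\nu_tx}. \tag{18}
$$

Taking $x=\sqrt t\,(1+c_t/4)$ gives $\Pr[\tau=t]\le4K\exp(-st^{1/4}/8)$. Since $t_0\ge\sqrt T$, summing over $t$ proves condition 2.

For $t\ge T/2$ and large $T$, we have $(1+c_t)^2\le4\theta^2\sqrt t$. Taking $x=\sqrt t$, the probability in (18) is at most $4K\exp(-s/(4\theta^2))$. Choose $\theta$ so that this is at most $1/4$. Together with condition 2, this proves condition 3.

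Lemma E.1 now gives $\mathrm{Reg}_T\gtrsim T^{1-\beta/4}$ with $\Delta\asymp T^{-(\beta-2)/4}$. Thus $\Gamma(T)\gtrsim T^{(3-\beta)/2}$, and Theorem 4.1 gives the matching upper bound.

For $\beta=2$, the gap $\Delta$ is a constant and the regret is $\Omega(\sqrt T)$. With the adversarial bound in Theorem 4.1, this proves Corollary 5.3. $\square$

### E.4 Proof of Theorem 5.2(ii)

Use the adversary of Lemma B.1 on the path of Appendix E.2, with $\kappa=1/4$ and $\delta=1$. We check that its hypotheses hold with $B=O(c^3)$.

- The path satisfies $t_0\ge T/c^2$, $\|\gamma_t\|\lesssim c$ and $\|\gamma_{t+1}-\gamma_t\|\lesssim c/t_0\le c^3/T$.
- Within distance $1$ of the path, (16) gives $\min_j\phi_j\gtrsim c^{-2}$.
- In the same region, (17) shows that $H$ dominates a constant times $c^{-3}$ times the Laplacian of the star centered at arm $1$. That Laplacian dominates $\Pi$.

Hence $\Pr[\tau\le T]\lesssim c^{3A}/T$, where we may assume $A\ge1$. Take $c=T^{1/(24A)}$. For large $T$ we have $\Pr[\tau\le T]\le T^{-3/4}$. Before $\tau$ we have $\mathrm{dist}_t(\lambda_t)\le1$, and all losses are at least $1/2$ from round $t_0$ on.

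All three conditions of Lemma E.1 hold, so $\Delta\cdot\mathrm{Reg}_T\gtrsim c^{6-2\beta}=T^{\zeta(3-\beta)}$ with $\zeta=1/(12A)$. $\square$
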